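\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\oz{\bar{z}}
\def\ow{\bar{\omega}}
\def\h{\hfill$\triangle$\medskip}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf THE MULTIPLIER RULE FOR THE GENERALIZED FERMAT-TORRICELLI PROBLEM: ITS EXACT RANGE OF VALIDITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Fermat-Torricelli problem asks for a point of a Banach space $X$ that minimizes the total time needed to reach $n$ closed targets with velocities from a closed, bounded, convex set $F$. Mordukhovich and Nam proved a multiplier rule for this problem assuming that $X$ is Asplund, the minimal time functions are well posed, and $0\in\inte F$. We show that, for $n\ge2$ and $F\ne\{0\}$, the rule holds for all targets at all local solutions admitting projections if and only if $X$ is Asplund and $F$ spans $X$. The cost function may then be discontinuous at every point of its domain. For convex targets the Asplund property is not needed, and in separable spaces the same is true for compact targets. We also find the exact qualification condition when each target has its own dynamics, and a form of the rule valid for every $F$ in every Banach space. Finally, finite-dimensional problems with spanning dynamics are reduced to Lipschitzian ones with the same solutions, which yields a convergent subgradient algorithm in the convex case.}

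\section{Introduction and Problem Formulation}

Fermat asked for the point of the plane whose distances to three given points have the least sum, and Torricelli found it. Away from the given points, the solution is described by a balance law: the three unit vectors directed to them add up to zero. Mordukhovich and Nam \cite{mn} carried this law over to closed sets in place of points and to travel times in place of distances. The purpose of this paper is to find out exactly when their law is true.

Let $X$ be a real Banach space. By a {\em dynamics} we mean a nonempty, closed, bounded, convex set $F\subset X$, and by a {\em target} a nonempty closed set $\O\subset X$. The {\em minimal time function} and the {\em Minkowski gauge} are
\begin{equation}\label{mt}
T^F_\O(x):=\inf\{t\ge0\mid \O\cap(x+tF)\ne\emptyset\},\qquad \rho_F(u):=\inf\{t\ge0\mid u\in tF\},
\end{equation}
with $\inf\emptyset=\infty$. If $T^F_\O(x)<\infty$, the elements of $\Pi^F_\O(x):=\O\cap(x+T^F_\O(x)F)$ are called {\em projections}. Given $n\ge2$ targets $\O_i$ and dynamics $F_i$, write $T_i$, $\rho_i$, $\Pi_i$ for the corresponding objects. The {\em generalized Fermat-Torricelli problem} is
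\begin{equation}\label{ft}
\mbox{minimize }\;T(x):=\sum_{i=1}^nT_i(x),\quad x\in X.
\end{equation}
Local and global solutions are always required to have finite cost. We speak of {\em common dynamics} $F$ when $F_1=\dots=F_n=F$, as in \cite{mn}. A constraint $x\in\O_i$ corresponds to the choice $F_i=\{0\}$.

The main theorem of \cite{mn} (Theorem~4.2 in the arXiv version, whose numbering we use) asserts that a local solution $\ox$ satisfies the {\em multiplier rule}
\begin{equation}\label{rule}
0\in\sum_{i=1}^nA_i(\ox),\qquad A_i(\ox):=\bigcup_{\omega\in\Pi_i(\ox)}\big[-\partial\rho_i(\omega-\ox)\big]\cap N(\omega;\O_i),
\end{equation}
where $N$ is the basic normal cone recalled in Section~2. Its assumptions are that $X$ is Asplund, that the common dynamics satisfies $0\in\inte F$, and that $T_i$ is {\em well posed} at $\ox$ whenever $\ox\notin\O_i$. The last property means that, if $x_k\to\ox$ and $T_i(x_k)\to T_i(\ox)$, then some sequence of projections $\omega_k\in\Pi_i(x_k)$ has a convergent subsequence. It implies $\Pi_i(\ox)\ne\emptyset$, without which \eqref{rule} cannot hold.

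The condition $0\in\inte F$ makes the functions $T_i$ Lipschitzian. It excludes every model in which some direction of motion is impossible, such as a boat in a current faster than the boat. It is retained in the subsequent work on the constrained problem \cite{mns}, on convex problems with several dynamics \cite{hc,jkmr}, and on multi-source problems \cite{lntt}. Singleton dynamics are treated in \cite{nz}, and certain nonconvex dynamics in \cite{nq}. It is suggested in \cite{mn} that non-Lipschitzian problems could be handled by the general subdifferential sum rules of \cite[Chapter~3]{mor}. These rules require a qualification condition and a normal compactness property, both of which involve the targets.

We prove that, for common dynamics $F\ne\{0\}$, {\em rule \eqref{rule} holds for all targets at all local solutions admitting projections if and only if}
\begin{equation}\label{main}
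X\ \mbox{ is Asplund}\quad\mbox{and}\quad\spn F=X;
\end{equation}
see Theorem~\ref{char}. Here $\spn F$ is the linear span, without closure. Thus $F$ need not contain the origin or have interior points, and the normal compactness property may fail (Example~\ref{l2}). The sufficiency of \eqref{main} comes from Theorem~\ref{nec}, which allows distinct dynamics under a qualification condition shown to be exact in Theorem~\ref{exact}. Theorem~\ref{nec} also covers nonconvex compact targets in separable spaces such as $C[0,1]$ and $L^1[0,1]$, although the rule fails for compact targets in $\ell^\infty$. When \eqref{main} is violated, Theorem~\ref{intr} provides a substitute for \eqref{rule}.

Several ingredients are borrowed. Freezing the projections in order to avoid well-posedness was done in \cite[Theorem~3.3]{mns} for distance functions in Hilbert spaces. Obtaining multipliers from a convex value function by an open mapping theorem is classical \cite{rob,z}, and for convex targets our sufficient condition is of the type familiar from \cite[Section~2.8]{z}. The use of rough norms to produce sets with few normals follows Fabian and Mordukhovich \cite{fm}; here it has to be combined with optimality for a prescribed dynamics.

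Section~2 collects the tools. Section~3 studies the optimal value of the problem with singleton targets as a function of these singletons. Optimality conditions are derived in Section~4, and the necessity of their assumptions is proved in Section~5. Section~6 deals with numerical aspects.

We denote by $\B$ the closed unit ball, by $\cone C$ the set $\{tc\mid t\ge0,\ c\in C\}$, and by $\sigma_F(p):=\sup_{f\in F}\la p,f\ra$ the support function of $F$. The symbol $\partial$ always stands for the subdifferential of convex analysis.

\section{Tools of Variational Analysis}

Let $S$ be a closed subset of a Banach space $Z$. For $z\in S$ and $\ve\ge0$, the set of {\em $\ve$-normals} is
\[
\widehat N_\ve(z;S):=\Big\{z^*\in Z^*\;\Big|\;\limsup_{S\ni y\to z}\frac{\la z^*,y-z\ra}{\|y-z\|}\le\ve\Big\}.
\]
The {\em basic normal cone} $N(\oz;S)$ consists of the weak$^*$ limits of sequences $z_k^*\in\widehat N_{\ve_k}(z_k;S)$ with $\ve_k\to0$ and $S\ni z_k\to\oz$. The Clarke normal cone is denoted by $N_C(\oz;S)$. Both cones commute with finite Cartesian products and agree with the usual normal cone when $S$ is convex \cite{cl,mor}. A Banach space is {\em Asplund} if its separable subspaces have separable duals. Finite products of Asplund spaces are Asplund.

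We need three known theorems. The first is due to Robinson and Ursescu (see \cite{rob} and \cite[Section~1.3]{z}), the second is from \cite{ek}, and the third can be found in \cite[Section~I.5]{dgz}.

\begin{Theorem}\label{ru} {\bf (open mapping theorem).} Let $\Phi\colon E\rightrightarrows Z$ be a set-valued mapping between Banach spaces with closed convex graph. If $\oz\in\Phi(\bar e)$ and $\cone(\Phi(E)-\oz)=Z$, then $\Phi$ maps every neighborhood of $\bar e$ onto a neighborhood of $\oz$.
\end{Theorem}

\begin{Theorem}\label{eke} {\bf (Ekeland's principle).} Let $\psi\colon X\to[0,\infty]$ be lower semicontinuous, $\psi(u_0)<\infty$, and $\eta>0$. Then there is $u\in X$ such that $\psi(u)+\eta\|u-u_0\|\le\psi(u_0)$ and $\psi(y)+\eta\|y-u\|>\psi(u)$ for all $y\ne u$.
\end{Theorem}

\begin{Theorem}\label{rough} {\bf (rough norms).} If $X$ is not Asplund, there are an equivalent norm $\nu\le\|\cdot\|$ and a number $\vartheta>0$ such that
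\[
\limsup_{w\to0}\frac{\nu(y+w)+\nu(y-w)-2\nu(y)}{\|w\|}>\vartheta\quad\mbox{for all }\;y\in X.
\]
\end{Theorem}

The next proposition is standard except for case (c).

\begin{Proposition}\label{fermat} {\bf (convex costs on closed sets).} Let $V\colon Z\to[0,\infty]$ be convex and bounded above around a point $\oz\in S$ that minimizes $V$ over $S$. Then $0\in\partial V(\oz)+N_C(\oz;S)$. Moreover, $0\in\partial V(\oz)+N(\oz;S)$ in each of the following cases:

{\bf (a)} $Z$ is Asplund.

{\bf (b)} $S$ is convex.

{\bf (c)} $Z=Z_1\times Z_2$ and $S=S_1\times S_2$, where the unit ball of $Z_1^*$ is weak$^*$ sequentially compact, $S_1$ is locally compact, and $S_2$ is convex.
\end{Proposition}
{\bf Proof.} The function $V$ is Lipschitzian around $\oz$. Hence the first assertion follows from \cite[Corollary to Proposition~2.4.3]{cl}, case (a) from the Fermat rule and the semi-Lipschitzian sum rule \cite[Proposition~1.114 and Theorem~2.33]{mor}, and case (b) from the Moreau-Rockafellar theorem.

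Consider (c), first with $Z_2=\{0\}$. After a translation and subtraction of a constant, $\oz=0$ and $V(0)=0$. Choose $r>0$ so that $C:=S\cap r\B$ is compact and $V$ is Lipschitzian with some constant $L$ on $2r\B$. For $k\in\N$ take a $1/k$-net $c_1,\dots,c_m\in C$ of $C$ and subgradients $p_j\in\partial V(c_j)$. Pick $\tau>0$ with $\tau\log m\le1/k$, and put
\[
\ell_j(z):=V(c_j)+\la p_j,z-c_j\ra,\qquad V_k(z):=\tau\log\sum_{j=1}^m\exp\big(\ell_j(z)/\tau\big).
\]
Then $V_k$ is convex and Fr\'echet differentiable, $\|\nabla V_k\|\le L$, and $\max_j\ell_j\le V_k\le\max_j\ell_j+1/k$. Since $\ell_j\le V$ and $V(c_j)\ge0$, we obtain
\begin{equation}\label{vk}
V_k\le V+1/k\ \mbox{ on }Z,\qquad V_k\ge-L/k\ \mbox{ on }C.
\end{equation}
As $C$ is separable, there are functionals $e_j^*$, $j\in\N$, of norm at most one with $\|z\|=\sup_j|\la e_j^*,z\ra|$ on $C$. The function $\theta(z):=\sum_j2^{-j}\la e_j^*,z\ra^2$ is Fr\'echet differentiable, is positive on $C\setminus\{0\}$, and satisfies $\|\nabla\theta(z)\|\le2\|z\|$.

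Let $z_k$ minimize $V_k+\theta$ over $C$. Comparison with the origin and \eqref{vk} give $\theta(z_k)\le(L+1)/k$, so $z_k\to0$ by compactness. For large $k$ the point $z_k$ is therefore a local minimizer over $S$. With $q_k:=\nabla V_k(z_k)$ we get
\[
-q_k-\nabla\theta(z_k)\in\widehat N_0(z_k;S),\qquad\la q_k,z-z_k\ra\le V_k(z)-V_k(z_k)\le V(z)+\frac{L+1}{k}
\]
for all $z\in Z$. A subsequence of $\{q_k\}$ converges weak$^*$ to some $q$, and then $-q\in N(0;S)$ and $q\in\partial V(0)$.

For general $Z_2$, apply this result to $W(z_1):=\inf_{z_2\in S_2}V(z_1,z_2)$. This function is convex, nonnegative, and bounded above around $\oz_1$, and its minimum over $S_1$ is $W(\oz_1)=V(\oz)$. We find $q\in\partial W(\oz_1)$ with $-q\in N(\oz_1;S_1)$. Then $\oz$ minimizes $V(z)-\la q,z_1\ra$ over the convex set $Z_1\times S_2$. The Moreau-Rockafellar theorem yields $q'$ with $(q,q')\in\partial V(\oz)$ and $-q'\in N(\oz_2;S_2)$, as required. \h

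\section{Generalized Differentiation of the Value Function}

We start with elementary facts about gauges. Let $F\subset R\B$ be a dynamics, where $R>0$. The set $\{(tf,t)\mid t\ge0,\ f\in F\}$ is a closed convex cone. Consequently $\rho_F$ is sublinear and lower semicontinuous, its domain is the convex cone $\cone F$, and the infimum defining it is attained on this domain. Furthermore, $\|u\|\le R\rho_F(u)$ and
\begin{equation}\label{sub}
\partial\rho_F(u)=\{p\in X^*\mid\sigma_F(p)\le1,\ \la p,u\ra=\rho_F(u)\},\quad u\in\cone F.
\end{equation}
By \eqref{mt} we have $T^F_\O(x)=\inf_{\omega\in\O}\rho_F(\omega-x)$. When this infimum is finite, $\Pi^F_\O(x)$ is the set of points attaining it.

Consider the convex cone of $n$-tuples that can be reached from a single point,
\[
D:=\{z\in X^n\mid\mbox{there is }x\in X\mbox{ with }z_i-x\in\cone F_i\mbox{ for all }i\}.
\]
Our {\em qualification condition} at $\ow\in D$ is
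\begin{equation}\label{Q}
\cone(D-\ow)=X^n.
\end{equation}
It does not involve the targets, and it holds at every point when $D=X^n$.

\begin{Proposition}\label{auto} {\bf (automatic qualification).} We have $D=X^n$ if either the cone $K:=\bigcap_{i=1}^n\cone F_i$ spans $X$, or $0\in\inte F_i$ for all indices $i$ but at most one.
\end{Proposition}
{\bf Proof.} Let $z\in X^n$. In the first case $X=K-K$, so $z_i=a_i-b_i$ with $a_i,b_i\in K$. For $x:=-\sum_jb_j$ we get $z_i-x=a_i+\sum_{j\ne i}b_j\in K$. In the second case there is $j$ such that $\cone F_i=X$ for $i\ne j$, and we take $x:=z_j$. \h

The individual gauges may be nowhere continuous on their domains. The next theorem shows that minimizing their sum over the starting point produces a Lipschitzian function of the destinations.

\begin{Theorem}\label{value} {\bf (continuity and subgradients of the value function).} Given $\ox\in X$ and $\delta>0$, define
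\begin{equation}\label{V}
V(z):=\inf\Big\{\sum_{i=1}^n\rho_i(z_i-x)\;\Big|\;\|x-\ox\|\le\delta\Big\},\quad z\in X^n.
\end{equation}
Suppose that $V(\ow)=\sum_i\rho_i(\ow_i-\ox)<\infty$ and that \eqref{Q} holds. Then $V$ is convex, nonnegative, and bounded above around $\ow$. Every $(p_1,\dots,p_n)\in\partial V(\ow)$ satisfies
\[
\sum_{i=1}^np_i=0\quad\mbox{and}\quad p_i\in\partial\rho_i(\ow_i-\ox),\quad i=1,\dots,n.
\]
\end{Theorem}
{\bf Proof.} The function $V$ is a partial infimum of a nonnegative convex function, so it is nonnegative and convex. The mapping
\[
\Phi(x,t):=\Big\{z\in X^n\;\Big|\;\sum_{i=1}^n\rho_i(z_i-x)\le t\Big\},\quad(x,t)\in X\times\R,
\]
has closed convex graph and range $D$, and $\ow\in\Phi(\ox,\bar t)$ for $\bar t:=V(\ow)$. By Theorem~\ref{ru} the image of $(\ox+\delta\B)\times[\bar t-1,\bar t+1]$ is a neighborhood of $\ow$. On this neighborhood $V\le\bar t+1$.

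If $(p_1,\dots,p_n)\in\partial V(\ow)$, then
\[
\sum_{i=1}^n\la p_i,z_i-\ow_i\ra\le\sum_{i=1}^n\big[\rho_i(z_i-x)-\rho_i(\ow_i-\ox)\big]\quad\mbox{for }z\in X^n,\ \|x-\ox\|\le\delta.
\]
Taking $x=\ox$ and varying only $z_i$ gives $p_i\in\partial\rho_i(\ow_i-\ox)$. Taking $x=\ox+w$ and $z_i=\ow_i+w$ for all $i$, with arbitrary $w\in\delta\B$, gives $\sum_ip_i=0$. \h

\section{Generalized Fermat-Torricelli Problem: Optimality Conditions without Interiority}

We now establish the multiplier rule. It holds for every qualified choice of projections, whereas \eqref{rule} asserts it for some choice.

\begin{Theorem}\label{nec} {\bf (necessary optimality conditions).} Let $\ox$ be a local solution to \eqref{ft}, and let the projections $\ow_i\in\Pi_i(\ox)$, $i=1,\dots,n$, satisfy \eqref{Q}. Assume one of the following:

{\bf (a)} $X$ is Asplund.

{\bf (b)} All the targets are convex.

{\bf (c)} The unit ball of $X^*$ is weak$^*$ sequentially compact (e.g., $X$ is separable), and each target is convex or locally compact.

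\noindent Then there are $x_1^*,\dots,x_n^*\in X^*$ such that
\begin{equation}\label{mult}
\sum_{i=1}^nx_i^*=0,\qquad x_i^*\in\big[-\partial\rho_i(\ow_i-\ox)\big]\cap N(\ow_i;\O_i),\quad i=1,\dots,n.
\end{equation}
In particular, \eqref{rule} holds. Without {\rm(a)--(c)}, relations \eqref{mult} hold with $N_C$ in place of $N$.
\end{Theorem}
{\bf Proof.} Choose $\delta>0$ with $T\ge T(\ox)$ on $\ox+\delta\B$, define $V$ by \eqref{V}, and put $S:=\O_1\times\dots\times\O_n$. For $z\in S$ we have $\rho_i(z_i-x)\ge T_i(x)$, and hence
\[
V(z)\ge T(\ox)=\sum_{i=1}^n\rho_i(\ow_i-\ox)\ge V(\ow).
\]
Thus $\ow$ minimizes $V$ over $S$, and the choice $z=\ow$ shows that Theorem~\ref{value} applies. By Proposition~\ref{fermat} there is $(x_1^*,\dots,x_n^*)\in-\partial V(\ow)$ belonging to $N(\ow;S)$ in cases (a)--(c), and to $N_C(\ow;S)$ in general. In case (c) we group the convex targets into $S_2$ and the others into $S_1$. The product formula for normal cones and Theorem~\ref{value} now give \eqref{mult}. \h

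\begin{Corollary}\label{span} {\bf (spanning dynamics).} For common dynamics with $\spn F=X$, the conclusions of Theorem~{\rm\ref{nec}} hold at every local solution $\ox$ for every choice of $\ow_i\in\Pi_i(\ox)$, with no qualification condition.
\end{Corollary}
{\bf Proof.} Condition \eqref{Q} holds by Proposition~\ref{auto}. \h

This corollary contains \cite[Theorem~4.2]{mn}. In the same way, the second case of Proposition~\ref{auto} gives the necessary conditions of \cite[Theorem~3.2]{mns} for the constrained problem. The next corollary extends \cite[Theorem~4.6]{mn}.

\begin{Corollary}\label{convex} {\bf (characterization of solutions to convex problems).} Let the targets be convex, let $T(\ox)<\infty$, and let $\ow_i\in\Pi_i(\ox)$ satisfy \eqref{Q}. Then $\ox$ solves \eqref{ft} if and only if \eqref{mult} holds for some $x_1^*,\dots,x_n^*$.
\end{Corollary}
{\bf Proof.} Necessity is Theorem~\ref{nec}(b). Conversely, \eqref{mult} and \eqref{sub} give, for all $x\in X$ and $\omega_i\in\O_i$,
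\[
\sum_i\rho_i(\omega_i-x)\ge\sum_i\la x_i^*,x-\omega_i\ra=\sum_i\la x_i^*,\ox-\omega_i\ra\ge\sum_i\la x_i^*,\ox-\ow_i\ra=T(\ox).
\]
Taking the infimum over the points $\omega_i$ yields $T(x)\ge T(\ox)$. \h

The following example shows that Corollary~\ref{span} applies where the usual sum rules do not.

\begin{Example}\label{l2} {\bf (monotone motion in $\ell^2$).} {\rm Let $X=\ell^2$ with unit vectors $e_k$ and nonnegative cone $K$, and let $F:=K\cap\B$. Then $\spn F=X$, while $\rho_F(u)=\|u\|$ on $K$ and $\rho_F=\infty$ elsewhere. If $\O_i$ is compact, then $T_i(x+\ve e_k)=\infty$ for any $x$, any $\ve>0$, and all large $k$. So $T_i$ is discontinuous at every point of its domain.

Even for $\O_i=\{\omega\}$ the epigraph of $T_i$ is not sequentially normally compact at any point $(x,T_i(x))$. Indeed, let $x^k$ be $x$ with its $k$th coordinate replaced by that of $\omega$. Then $(x^k,T_i(x^k))\to(x,T_i(x))$, and the weakly null unit vectors $(e_k,0)$ are normal to the epigraph at these points.

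Nevertheless, let $\ox$ be a local solution for arbitrary targets, with $\ow_i\in\Pi_i(\ox)$ and $u_i:=\ow_i-\ox\ne0$ for all $i$. Corollary~\ref{span} provides $q_i\in K$ such that
\[
\la q_i,u_i\ra=0,\qquad q_i-\frac{u_i}{\|u_i\|}\in N(\ow_i;\O_i),\qquad\sum_{i=1}^n\frac{u_i}{\|u_i\|}=\sum_{i=1}^nq_i.
\]}
\end{Example}

Every dynamics spans some Banach space. This leads to optimality conditions with no restriction on $X$ or $F$. Equip $Y:=\spn F=\cone F-\cone F$ with
\[
\|y\|_F:=\inf\{\rho_F(a)+\rho_F(b)\mid y=a-b\}.
\]

\begin{Theorem}\label{intr} {\bf (optimality conditions for arbitrary common dynamics).} The space $(Y,\|\cdot\|_F)$ is Banach. Let $\ox$ be a local solution to \eqref{ft} with common dynamics $F$, let $\ow_i\in\Pi_i(\ox)$, and put $\Theta_i:=(\O_i-\ox)\cap Y$. Then there are $y_1^*,\dots,y_n^*\in Y^*$ with $\sum_iy_i^*=0$ and
\[
\sigma_F(-y_i^*)\le1,\qquad\la y_i^*,\ox-\ow_i\ra=T_i(\ox),\qquad y_i^*\in N_C(\ow_i-\ox;\Theta_i),
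\]
where the normal cones are computed in $Y$. If $Y$ is Asplund, in particular if $\dim X<\infty$, then $N_C$ can be replaced by $N$.
\end{Theorem}
{\bf Proof.} The function $\|\cdot\|_F$ is a seminorm, and it is a norm because $\|y\|\le R\|y\|_F$. Suppose that $\sum_k\|y_k\|_F<\infty$, and write $y_k=a_k-b_k$ with $\sum_k[\rho_F(a_k)+\rho_F(b_k)]<\infty$. The series $a:=\sum_ka_k$ and $b:=\sum_kb_k$ converge in $X$. Sublinearity and lower semicontinuity give $\rho_F(\sum_{k>m}a_k)\le\sum_{k>m}\rho_F(a_k)$ for all $m\ge0$, and likewise for $b_k$. Hence $a-b\in Y$ and $\sum_ky_k$ converges to $a-b$ in $Y$. This proves completeness.

Since the inclusion of $Y$ into $X$ is continuous, the sets $F$ and $\Theta_i$ are closed in $Y$. The set $F$ is bounded in $Y$ and spans $Y$. For $y\in Y$ we have $y+tF\subset Y$, so $T^F_{\Theta_i}(y)=T_i(\ox+y)$. Thus the origin is a local solution to the problem in $Y$ with targets $\Theta_i$, and $\ow_i-\ox$ are its projections. It remains to apply Corollary~\ref{span} and \eqref{sub} in $Y$. \h

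\section{Generalized Fermat-Torricelli Problem: Necessity of the Assumptions}

We first examine condition \eqref{Q}. For $\ow\in D$ let $C_j$ be the convex cone of those $v\in X$ for which $(0,\dots,0,v,0,\dots,0)$, with $v$ in the $j$th place, belongs to $\cone(D-\ow)$.

If $\ox$ is a local solution for some targets and has projections $\ow_i$, then it is a local, and by convexity global, solution for the singleton targets $\{\ow_i\}$. The next theorem therefore shows that, at points lying in at most one target, \eqref{Q} is the weakest condition on the dynamics, $\ox$, and $\ow$ under which Theorem~\ref{nec} is true.

\begin{Theorem}\label{exact} {\bf (exactness of the qualification condition).} Let $\ox$ solve \eqref{ft} for the singleton targets $\{\ow_i\}$. Suppose that $\ow_j\ne\ox$ and $C_j\ne X$ for some $j$. Then $\{\ow_j\}$ can be enlarged to a compact convex target so that $\ox$ remains a global solution, $\Pi_i(\ox)=\{\ow_i\}$ for all $i$, and $A_j(\ox)=\emptyset$. Such an index $j$ exists whenever \eqref{Q} fails and $\ow_i=\ox$ for at most one $i$.
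\end{Theorem}
{\bf Proof.} Put $u:=\ow_j-\ox$. Both $u$ and $-u$ lie in $C_j$, since $\ow_j\pm u-\ox\in\cone F_j$. Choose $v\notin C_j$ and let
\[
\O_j:=\{\ow_j+su+tv\mid s^2\le t\le1\},\qquad\O_i:=\{\ow_i\}\ \mbox{ for }i\ne j.
\]
If $su+tv\in C_j$ with $t>0$, then $v\in C_j$, which is false. Hence $\ow$ is the only point of $\O_1\times\dots\times\O_n$ in $D$. It follows that $T(x)=\sum_i\rho_i(\ow_i-x)$ for all $x$ and that $\Pi_i(\ox)=\{\ow_i\}$. In particular, $\ox$ is still a global solution.

Any $x^*\in N(\ow_j;\O_j)$ satisfies $s\la x^*,u\ra+s^2\la x^*,v\ra\le0$ for $|s|\le1$, so $\la x^*,u\ra=0$. On the other hand, $-x^*\in\partial\rho_j(u)$ requires $\la x^*,u\ra=-\rho_j(u)<0$ by \eqref{sub}. Thus $A_j(\ox)=\emptyset$.

Finally, the convex cone $\cone(D-\ow)$ contains all the diagonal vectors $(w,\dots,w)$. It therefore equals $X^n$ if $C_i=X$ for all indices but one. So the failure of \eqref{Q} gives at least two indices with $C_j\ne X$, and one of them has $\ow_j\ne\ox$. \h

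For common dynamics we need a supply of problems with a known solution. No compactness is available, so we construct them by Ekeland's principle.

\begin{Lemma}\label{anchor} {\bf (targets with a prescribed solution).} Let $F\ne\{0\}$ be a dynamics, and let $\nu\le\|\cdot\|$ be a norm on $X$. There are $p\in X^*$ and $\alpha,M>0$ such that $\ph:=p+\alpha\nu$ has the following property. For every $\kappa\in(0,1]$ there is $u\in\cone F$ with $0<\|u\|\le M\ph(u)$ for which the set
\begin{equation}\label{S}
S:=\{y\in X\mid g(y)\ge0\},\quad\mbox{where }\ g(y):=\ph(y)-\ph(u)-\alpha\kappa\|y-u\|,
\end{equation}
satisfies $\Pi^F_S(0)=\{u\}$ and
\begin{equation}\label{two}
\rho_F(y-x)+\rho_F(-x)\ge\rho_F(u)\quad\mbox{for all }y\in S,\ x\in X.
\end{equation}
\end{Lemma}
{\bf Proof.} Write $\rho:=\rho_F$. The statement depends on $F$ only through $\rho$. Replacing $F$ by $\{\rho\le1\}$, which has the same gauge, we may assume that $0\in F\subset R\B$.

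If $F=-F$, take $\alpha:=1$ and any $p$ with $\sigma_F(p)>0$. Otherwise $F$ and $-F$ have different support functions, and we can choose $p$ and $\alpha>0$ with
\begin{equation}\label{slack}
\sigma_F(-p)+2\alpha R\le\sigma_F(p).
\end{equation}
In both cases $m:=\sup_F\ph\ge\sigma_F(p)>0$. Put $M:=2R/m$.

Fix $\kappa\in(0,1]$. The function $\psi:=m\rho-\ph$ is lower semicontinuous and nonnegative. Take $f_k\in F$ with $\ph(f_k)\to m$, so that $\psi(f_k)\to0$. Theorem~\ref{eke} with $\eta=\alpha\kappa$, applied at $f_k$, produces points $u_k\in\cone F$ with $\|u_k-f_k\|\to0$. Then $\ph(u_k)\to m$ and $\limsup\|u_k\|\le R$. For a sufficiently large $k$ the point $u:=u_k$ thus satisfies $0<\|u\|\le M\ph(u)$. Ekeland's strict inequality reads
\begin{equation}\label{ek}
m\rho(y)>m\rho(u)+g(y)\quad\mbox{for all }y\ne u,
\end{equation}
and equality holds at $y=u$. Hence $\Pi^F_S(0)=\{u\}$.

To prove \eqref{two}, let $y\in S$ and $\rho(-x)<\infty$. If $F=-F$, then $\rho(y-x)+\rho(-x)\ge\rho(y)\ge\rho(u)$. Otherwise \eqref{slack} gives
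\[
g(y)-g(y-x)\le\la-p,-x\ra+2\alpha\|x\|\le\big(\sigma_F(-p)+2\alpha R\big)\rho(-x)\le m\rho(-x).
\]
Together with \eqref{ek} and $g(y)\ge0$ this yields $m\rho(y-x)\ge m\rho(u)+g(y-x)\ge m\rho(u)-m\rho(-x)$. \h

We can now prove the characterization announced in Section~1.

\begin{Theorem}\label{char} {\bf (exact range of validity of the multiplier rule).} Fix $n\ge2$, a Banach space $X$, and a common dynamics $F\ne\{0\}$. The following are equivalent:

{\bf (i)} For all targets, every local solution $\ox$ to \eqref{ft}, and every choice of $\ow_i\in\Pi_i(\ox)$, there are multipliers satisfying \eqref{mult}.

{\bf (ii)} For all targets, \eqref{rule} holds at every global solution $\ox$ for which each $\Pi_i(\ox)$ is a singleton.

{\bf (iii)} $X$ is Asplund and $\spn F=X$.

\noindent If {\rm(i)} and {\rm(ii)} are restricted to convex targets, each of them is equivalent to $\spn F=X$. The same is true for compact targets when $X$ is separable.
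\end{Theorem}
{\bf Proof.} Implication (i)$\Rightarrow$(ii) is obvious. Corollary~\ref{span} gives (iii)$\Rightarrow$(i) and the sufficiency of $\spn F=X$ in the two restricted settings. It remains to construct counterexamples to (ii). In both of them $\ox=0$ and $\O_2=\dots=\O_n=\{0\}$.

Suppose first that $\spn F\ne X$. Take $u$ from Lemma~\ref{anchor} with $\nu=\|\cdot\|$ and $\kappa=1$. By \eqref{two} with $y=u$, the origin solves the problem with $\O_1=\{u\}$. Every $z\in D$ satisfies $z_1-z_2\in\spn F$, so $C_1\subset\spn F$ at $\ow=(u,0,\dots,0)$. By Theorem~\ref{exact}, assertion (ii) fails for some compact convex targets. This also settles the restricted settings.

Suppose now that $X$ is not Asplund. Take $\nu$ and $\vartheta$ from Theorem~\ref{rough}, and then $p,\alpha,M$ from Lemma~\ref{anchor}. Put $\Lambda:=\|p\|+2\alpha$ and $c:=\alpha\vartheta/4$, and choose $\kappa\in(0,1]$ with
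\begin{equation}\label{kappa}
\kappa\le\vartheta/4,\qquad4\alpha\kappa M(\Lambda+c)\le c.
\end{equation}
Let $u$, $g$, $S$ be given by the lemma, and set $\O_1:=S$. Then $\Pi_1(0)=\{u\}$, and the origin is a global solution by \eqref{two}. We claim that
\begin{equation}\label{claim}
\la x^*,u\ra\ge0\quad\mbox{for all }x^*\in N(u;S).
\end{equation}
Since $\la x^*,u\ra=-\rho_F(u)<0$ whenever $-x^*\in\partial\rho_F(u)$, the claim implies $A_1(0)=\emptyset$, so that (ii) fails.

To prove \eqref{claim}, put $e:=u/\ph(u)$, so that $\ph(e)=1$ and $\|e\|\le M$. Let $U$ be the open ball with center $u$ and radius $\kappa\|u\|/2$. For $y\in U$ and $q\in\partial\nu(y)$ we have
\[
\nu(u)\ge\la q,u\ra=\nu(y)-\la q,y-u\ra\ge\nu(u)-2\|y-u\|\ge\nu(u)-\kappa\|u\|,
\]
whence $|\la q,e\ra-\nu(e)|\le\kappa M$. The increment $\nu(y+te)-\nu(y)$ lies between $t\la q,e\ra$ and $t\la q',e\ra$, where $q'\in\partial\nu(y+te)$. By \eqref{S} we conclude that
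\begin{equation}\label{slope}
|g(y+te)-g(y)-t|\le2\alpha\kappa M|t|\quad\mbox{whenever }y,\ y+te\in U.
\end{equation}

Fix $y\in S\cap U$. By Theorem~\ref{rough} there are arbitrarily small $w\ne0$ with
\[
g(y+w)+g(y-w)\ge2g(y)+\alpha(\vartheta-2\kappa)\|w\|\ge2c\|w\|.
\]
For such $w$ define
\[
d:=\tfrac12\big[g(y+w)-g(y-w)\big],\qquad t_\pm:=\mp d-\tfrac c2\|w\|,\qquad y_\pm:=y\pm w+t_\pm e.
\]
Then $g(y\pm w)\ge\pm d+c\|w\|$. Since $g$ is Lipschitzian with constant $\Lambda$, we also have $|t_\pm|\le(\Lambda+c)\|w\|$. For small $w$ the points $y\pm w$ and $y_\pm$ lie in $U$, so \eqref{slope} and \eqref{kappa} give
\[
g(y_\pm)\ge\tfrac c2\|w\|-2\alpha\kappa M(\Lambda+c)\|w\|\ge0.
\]
Thus $y_\pm\in S$. Moreover,
\[
(y_+-y)+(y_--y)=-c\|w\|e,\qquad\|y_\pm-y\|\le\Gamma\|w\|\ \mbox{ with }\ \Gamma:=1+M(\Lambda+c).
\]
Let $x^*\in\widehat N_\ve(y;S)$. Testing $x^*$ on $y_+$ and $y_-$, adding the results, dividing by $\|w\|$, and letting $w\to0$, we obtain $-c\la x^*,e\ra\le2\Gamma\ve$. The constants do not depend on $y\in S\cap U$. Passing to weak$^*$ limits as $y\to u$ and $\ve\to0$ proves \eqref{claim}. \h

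Minimal time functions with compact targets are well posed. Hence, for Asplund spaces and $F\ne\{0\}$, the condition $\spn F=X$ is the exact replacement for $0\in\inte F$ in \cite[Theorem~4.2]{mn}, whether or not well-posedness is assumed. For the set $S$ in the non-Asplund counterexample we claim only that the solution has a unique projection, not well-posedness.

The next example satisfies every assumption of \cite[Theorem~4.2]{mn} except the Asplund property. It shows that the condition on $X^*$ in Theorem~\ref{nec}(c) cannot be omitted.

\begin{Example}\label{linf} {\bf (failure for a compact target in $\ell^\infty$).} {\rm Let $X=\ell^\infty$, $F=\B$, $n=2$, and $\mathbf 1:=(1,1,\dots)$. For $|s|\le1/2$ put $\gamma(s):=(1+s)\mathbf 1+\beta(s)$, where
\[
\beta_k(s):=4\,{\rm dist}\big(|s|,\ \R\setminus(2^{-k-2},2^{-k+1})\big),\quad k\in\N.
\]
Each $\beta(s)$ has finite support, and $\gamma$ is Lipschitzian with constant $5$. Let $\O_1$ be the range of $\gamma$, which is compact, and let $\O_2:=\{0\}$. If $2^{-k-1}\le|s|\le2^{-k}$, then $\beta_k(s)\ge2|s|$. Hence $\|\gamma(s)\|\ge1+|s|$ for all $s$, and $\Pi_1(0)=\{\mathbf 1\}$. The origin is a global solution by the triangle inequality.

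Let $x^*\in N(\mathbf 1;\O_1)$ be the weak$^*$ limit of $x_j^*\in\widehat N_{\ve_j}(\gamma(s_j);\O_1)$, where $\ve_j\to0$ and $\gamma(s_j)\to\mathbf 1$. Then $s_j\to0$. For sufficiently small $t_j\in(0,1/j)$ we have
\[
\la x_j^*,v_j-\mathbf 1\ra\le5(\ve_j+1/j),\quad\mbox{where }\ v_j:=\big[\beta(s_j-t_j)-\beta(s_j)\big]/t_j.
\]
The vectors $v_j$ have finite supports and norms at most $4$, and each fixed coordinate of $v_j$ vanishes for large $j$. Phillips' lemma \cite[Chapter~VII]{di} states that $\sum_k|\la z_j^*,e_k\ra|\to0$ for every weak$^*$ null sequence $\{z_j^*\}$ in $(\ell^\infty)^*$. Applying it to $x_j^*-x^*$ and using $\sum_k|\la x^*,e_k\ra|<\infty$, we get $\la x_j^*,v_j\ra\to0$. Therefore $\la x^*,\mathbf 1\ra\ge0$, and $A_1(0)=\emptyset$ by \eqref{sub}.}
\end{Example}

\section{Generalized Fermat-Torricelli Problem with Spanning Dynamics: Numerical Aspects}

In this section $X$ is a finite-dimensional Euclidean space and $F\subset R\B$ is a common dynamics with $\spn F=X$. The subgradient algorithm of \cite[Theorem~5.1]{mn} cannot be run on $T$, because a step may leave its domain. However, \eqref{mult} and \eqref{sub} imply $-1\le\la x_i^*,f\ra\le n-1$ for all $f\in F$. This suggests that allowing sufficiently slow backward motion should not change the solutions. For $\lambda>0$ put
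\[
G:=\conv\big(F\cup(-\lambda^{-1}F)\big),\qquad T^G(x):=\sum_{i=1}^nT^G_{\O_i}(x).
\]
The set $G$ is compact and contains the origin. The inclusion $y\in tG$ means that $y=sf-rf'$ with $f,f'\in F$, $s,r\ge0$, and $s+\lambda r=t$. Therefore
\begin{equation}\label{G}
\rho_G(y)=\min\{\rho_F(a)+\lambda\rho_F(b)\mid y=a-b\}.
\end{equation}
This gauge is finite everywhere, so $0\in\inte G$ and $T^G$ is Lipschitzian on $X$.

\begin{Theorem}\label{reg} {\bf (exact Lipschitzian regularization).} Let $\lambda>n-1$, and let the targets be arbitrary. Given $x\in X$, take $\omega_i\in\Pi^G_{\O_i}(x)$ and decompositions $\omega_i-x=a_i-b_i$ attaining the minimum in \eqref{G}. Then $\widehat x:=x-\sum_ib_i$ satisfies
\begin{equation}\label{rep}
T(\widehat x)+\frac{\lambda-n+1}{R}\,\|x-\widehat x\|\le T^G(x)\le T(x).
\end{equation}
Consequently $T$ and $T^G$ have the same infimum and the same global minimizers. The bound $\lambda>n-1$ is sharp.
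\end{Theorem}
{\bf Proof.} The second inequality holds because $F\subset G$. Since $\omega_i-\widehat x=a_i+\sum_{j\ne i}b_j$, sublinearity gives
\[
T(\widehat x)\le\sum_i\rho_F(a_i)+(n-1)\sum_i\rho_F(b_i)=T^G(x)-(\lambda-n+1)\sum_i\rho_F(b_i).
\]
Together with $\|x-\widehat x\|\le R\sum_i\rho_F(b_i)$ this proves \eqref{rep}. Hence the infima agree, and every minimizer of $T$ minimizes $T^G$. If $x$ minimizes $T^G$, then \eqref{rep} forces $\widehat x=x$ and $T(x)=T^G(x)$, so $x$ minimizes $T$.

For sharpness take $X=\R$, $F=\{1\}$, $\O_1=\{0\}$, and $\O_2=\dots=\O_n=\{1\}$. The only minimizer of $T$ is $0$. If $\lambda\le n-1$, then $T^G(1)=\lambda\le n-1=T^G(0)$, so the two sets of minimizers differ. \h

\begin{Corollary} {\bf (subgradient algorithm without interiority).} Let the targets be convex, let the solution set $S$ of \eqref{ft} be nonempty, and let $\lambda>n-1$. Choose $x_1\in X$ and $\alpha_k>0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, and iterate
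\[
x_{k+1}:=x_k-\alpha_k\sum_{i=1}^nv_{ik},\qquad v_{ik}\in\partial T^G_{\O_i}(x_k).
\]
Then $\{x_k\}$ and $\{\widehat x_k\}$ converge to the same point of $S$, and
\[
\min_{j\le k}T(\widehat x_j)-\min_XT\le\frac{{\rm dist}(x_1,S)^2+L^2\sum_{j\le k}\alpha_j^2}{2\sum_{j\le k}\alpha_j},
\]
where $L$ is a Lipschitz constant of $T^G$.
\end{Corollary}
{\bf Proof.} This is the subgradient method for the convex Lipschitzian function $T^G$, whose set of minimizers is $S$ by Theorem~\ref{reg}. The standard convergence theorem for such step sizes (see \cite{bno} and \cite[Theorem~5.1]{mn}) says that $\{x_k\}$ converges to a point of $S$ and that the displayed estimate holds with $T^G(x_j)$ in place of $T(\widehat x_j)$. By \eqref{rep} we have $T(\widehat x_j)\le T^G(x_j)$. Since $T^G(x_k)\to\min_XT$, the same inequality gives $\|x_k-\widehat x_k\|\to0$. \h

\end{document}
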